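# Sequential Design versus Latin Hypercubes for Computer Experiments: Exact Asymptotic Error under Product Matérn Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential designs for Gaussian process emulators are meant to save simulator runs compared with a Latin hypercube. We study the asymptotic size of this saving for a centered, noise-free Gaussian process on $[0,1]^p$, $p\ge2$, with product Matérn correlation of any common smoothness $\nu>0$ and any fixed correlation lengths. We first find the integrated prediction variance of a random Latin hypercube, including its leading constant. We then prove that no sequential rule improves this constant if it selects each point from a fixed number of fresh uniform candidates. This covers the algorithms MICE, ALM and ALC run in that way, with known or estimated correlation lengths. The restriction cannot simply be dropped, since sparse grids do better for $p=2$ and $\nu=5/2$. For $\nu=5/2$ and every $p\ge2$, however, no design of any kind saves more than 32% of the runs asymptotically.

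## 1 Introduction

An expensive computer simulator is commonly replaced by a Gaussian process (GP) emulator, trained on a limited number of runs [18]. The inputs can be fixed in advance, most often as a Latin hypercube design (LHD), or chosen one at a time. Beck and Guillas [2] introduced the sequential algorithm MICE (Mutual Information for Computer Experiments), building on [8]. They compared it with Active Learning MacKay (ALM), Active Learning Cohn (ALC), and maximin and minimax LHDs. Their emulator has a product Matérn correlation, and their algorithms draw a new candidate set at every stage. With up to 150 runs, the sequential designs were generally more accurate than the LHDs, which they attributed to adaptation to anisotropy.

The guarantees in [2, 8] concern mutual information. They leave open how much prediction error is removed by designing sequentially. Orders of convergence do not settle this question, because the competing designs can share the same order. One needs the leading constant.

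For tensor product covariances with half-integer $\nu$, the best order of the integrated error is known to be $n^{-2\nu}(\log n)^{(p-1)(2\nu+1)}$ [17]. Multilevel Monte Carlo methods attain optimal orders with random points [6, 9]. Recent work treats greedy designs in the uniform norm [14], random pivoting [5], and approximations of the ALC criterion [22]. None of these results identifies the constant. Sollich's approximation to the GP learning curve [19] does predict a constant for independent points. Formulas of this type have been proved when the observation noise grows with $n$ [10], or under concentration assumptions on the kernel features [4, 12]. Those results do not cover noise-free Matérn interpolation in a fixed dimension, and for one input the prediction is false.

We prove that the prediction is asymptotically exact for product Matérn correlations as soon as there are two inputs, both for independent points and for LHDs. We also prove that it is a lower bound for every sequential rule working from random candidate sets of fixed size. To our knowledge, both statements are new for every $\nu$ and $p\ge2$.

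Section 2 describes the emulator and the designs. Section 3 states and discusses the theorems, and Section 4 concludes. All proofs are collected in the appendix.

## 2 Gaussian process emulation and design

Let $\mathcal X=[0,1]^p$ with $p\ge2$. The simulator is modeled as a centered GP $Y$ with unit variance and covariance

$$
K(x,x')=\frac1{(2\pi)^p}\int_{\mathbb R^p}S(\omega)e^{i\omega\cdot(x-x')}\,d\omega,\qquad
S(\omega)=\prod_{i=1}^p\frac{c_i}{(\theta_i^2+\omega_i^2)^{\alpha/2}},
$$

where $\alpha=2\nu+1$ and $c_i=2\sqrt\pi\,\theta_i^{2\nu}\,\Gamma(\nu+\frac12)/\Gamma(\nu)$. The correlation lengths of [2] are $\ell_i=2\sqrt\nu/\theta_i$. These assumptions hold throughout, with $p$, $\nu>0$ and $\theta_i>0$ fixed.

For a design $A\subset\mathcal X$, the integrated mean squared prediction error is

$$
\mathcal E(A)=\int_{\mathcal X}\operatorname{Var}\bigl(Y(x)\mid Y(a),\,a\in A\bigr)\,dx .
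$$

Suppose that $A$ is chosen adaptively from the observed outputs. Then every predictor, including one with estimated parameters, has expected integrated squared error at least $\mathbb E\,\mathcal E(A)$.

### 2.1 Latin hypercube designs

A random LHD of size $n$ has coordinates $x_{k,i}=(\pi_i(k)-U_{k,i})/n$. The $\pi_i$ are uniform permutations, the $U_{k,i}$ are uniform on $[0,1]$, and all are independent. The maximin and minimax designs of [2] are selected from a pool of 1000 LHDs.

### 2.2 Sequential designs on random candidates

ALM maximizes the predictive variance over a candidate set. ALC maximizes the reduction in $\mathcal E$. MICE divides the predictive variance by a second variance, computed from the unselected points with a nugget. Our lower bound does not depend on the criterion. It uses only the following property.

**Definition.** Random designs $A_n=(x_1,\dots,x_n)$, each adapted to a filtration $(\mathcal F_k)$, are *diffuse* if for every $\delta>0$ there is $M<\infty$ such that the following holds for all large $n$. Outside a deterministic set of at most $\delta n$ indices, $x_k$ has a conditional density given $\mathcal F_{k-1}$ that is bounded by $M$.

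Suppose that $x_k$ is selected in any way from $M$ points, each uniform on $\mathcal X$ given the past. Then $\mathbb P(x_k\in E\mid\mathcal F_{k-1})\le M|E|$, so the designs are diffuse. The selection may use past outputs, maximum likelihood estimates, or the true covariance. Any initial design of size $o(n)$ is allowed.

In particular, the candidate set may be picked from a fixed number of fresh random LHDs of fixed size, following [2]. A random LHD of size $n$ is itself diffuse, since its $(k+1)$-th point has conditional density at most $(1-k/n)^{-p}$.

## 3 The prediction error of large designs

For $u>0$ let

$$
D(u)=\frac1{(2\pi)^p}\int_{\mathbb R^p}\frac{uS(\omega)}{1+uS(\omega)}\,d\omega .
$$

For real $n>0$, define $u_n$ by $D(u_n)=n$, and put $e_n=n/u_n$. With $c=\prod_ic_i$ and $\kappa=(\pi/\alpha)/\sin(\pi/\alpha)$, Lemma 1 below gives

$$
e_n\sim c\left(\frac{\kappa}{\pi^p\,(p-1)!}\right)^{2\nu+1}\frac{(\log n)^{(p-1)(2\nu+1)}}{n^{2\nu}} .\tag{1}
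$$

### 3.1 Latin hypercubes

**Theorem 1.** *Let $p\ge2$, and let $A_n$ be a random LHD of size $n$, or $n$ independent uniform points. Then*

$$
\mathbb E\left|\frac{\mathcal E(A_n)}{e_n}-1\right|\longrightarrow0 .
$$

The same limit follows for a design selected in any way from a fixed number of random LHDs. Maximin or minimax selection from such a pool therefore leaves the leading term unchanged.

### 3.2 Sequential designs

**Theorem 2.** *Let $p\ge2$. For every diffuse sequence of designs and every $\eta>0$,*

$$
\mathbb P\bigl(\mathcal E(A_n)\ge(1-\eta)e_n\bigr)\longrightarrow1 .
$$

*In particular, this holds for MICE, ALM and ALC with a fixed number of fresh uniform candidates per stage, whatever nuggets and parameter estimates they use.*

By (1), the fraction of runs that these algorithms save over a random LHD is asymptotically at most zero. This is so however unequal the correlation lengths are.

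Both theorems fail for $p=1$. With $\nu=1/2$, formula (1) gives $c/(4n)$, whereas independent points give $c/(3n)$ and equally spaced points give $c/(6n)$. A slightly jittered grid is diffuse and comes close to the last value.

### 3.3 Arbitrary designs

Let $X_j=\{i2^{-j}:0\le i\le2^j\}$. The dyadic sparse grid of level $L$ in two inputs is $G_L=\bigcup_{j+k\le L}X_j\times X_k$; see [16] for its use in emulation.

**Theorem 3.** *(i) For every $p\ge2$,*

$$
\inf_{|A|\le n}\mathcal E(A)\ge(1-o(1))\,\frac{e_n}{2\nu\kappa^{\alpha}} .
$$

*(ii) For $p=2$ and $\nu=5/2$, the ratio $\mathcal E(G_L)/e_{|G_L|}$ converges to a number below $0.95$.*

Part (i) evaluates the classical eigenvalue bound [11]. Together with Theorem 1, it places a random LHD within a factor of the optimum that depends on neither the dimension nor the correlation lengths. Any design matching an LHD of size $n$ needs at least $\bigl((2\nu\kappa^\alpha)^{-1/(2\nu)}-o(1)\bigr)n$ runs.

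| $\nu$ | $2\nu\kappa^\alpha$ | Asymptotic saving in runs, for any design |
|---|---|---|
| $1/2$ | $2.47$ | at most $60\%$ |
| $3/2$ | $4.57$ | at most $40\%$ |
| $5/2$ | $6.59$ | at most $32\%$ |

### 3.4 The role of the second input

The frequencies that $n$ runs can resolve form a hyperbolic cross. For $p\ge2$ it consists of about $(\log n)^{p-1}$ boxes of different shapes, and each box holds a vanishing share of the degrees of freedom. This has two consequences.

First, the emulator can distinguish only $e^{o(n)}$ bounded sampling densities (Lemma 2). A union bound then lets us replace an adaptively chosen design by a noisy observation of the whole field (Lemma 4).

Second, a bounded density cannot oscillate at the critical scale of most shapes at once. This gives a scaling inequality (Lemma 3), from which it follows that uniform sampling is best.

## 4 Conclusion

For product Matérn emulators with at least two inputs, a random LHD has the asymptotic error (1), and selection from random candidate sets of fixed size cannot lower it. Our proofs gain only logarithmic factors in $n$. The theorems therefore do not contradict the improvements reported in [2] at moderate sizes, but they show that those improvements do not reach the leading term under this model.

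We have not determined the constants of the sequential algorithms when the candidate set grows in proportion to $n$, or when the criterion is maximized exactly. In those cases only Theorem 3(i) applies. The best constant over all designs also remains open.

## Appendix. Proofs of theorems

Kernels are identified with integral operators on $L^2(\mathcal X)$, and bounded functions with multiplication operators. Inequalities between kernels refer to the positive semidefinite order. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. Constants $C$ do not depend on the design size.

Write $\|f\|_Q$ for the reproducing kernel Hilbert space norm of $Q$. Recall that $Q\le CQ'$ if and only if $\|f\|_{Q'}^2\le C\|f\|_Q^2$ for all $f$ [1]. For bounded $w\ge0$, let $Q^w$ be the kernel of the squared norm $\|f\|_Q^2+\int_{\mathcal X}wf^2$. Let $Q[A]$ be the kernel of the subspace of functions vanishing on $A$. These two operations commute, decrease $Q$ and preserve order. Also $\mathcal E(A)=\operatorname{tr}K[A]$.

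For $s>0$, let $T_s$ be the stationary kernel with spectral density $q_s=u_nS/(1+su_nS)$. Put $T=T_1$ and $q=q_1$. Then

$$
T_s\le u_nK,\qquad\|T_s\|\le1/s,\qquad T(x,x)=n,\qquad T_s\le T/s\quad(s\le1).
$$

Let $P_n$ be the probability measure on $\mathbb R^p$ with density $q/((2\pi)^pn)$.

**Lemma 1.**

*(a) As $u\to\infty$,*

$$
D(u)\sim u\operatorname{tr}K^u\sim\frac{\kappa\,(cu)^{1/\alpha}(\log u^{1/\alpha})^{p-1}}{\pi^p(p-1)!}.
$$

*Hence (1) holds and $T_s(x,x)/n\to s^{1/\alpha-1}$. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $K$ satisfy $\sum_{j>n}\lambda_j\sim e_n/(2\nu\kappa^\alpha)$.*

*(b) For all $s>0$, $T_s\le u_nK^{su_n}\le CT_s$. In particular, $D(u)/u\le K^u(x,x)\le CD(u)/u$ for all $u>0$.*

*(c) Each marginal of $P_n$ has density at most $C/((1+|\omega_i|)\log n)$, and $P_n(|\omega_i|>n/\log n)\to0$.*

*Proof.* (a) The eigenvalues of the $i$-th factor on $[0,1]$ are asymptotic to $c_i(\pi j)^{-\alpha}$ [21]. Consider the two functions

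$$
s\mapsto\#\{j:\lambda_j>1/s\},\qquad s\mapsto(2\pi)^{-p}|\{S>1/s\}| .
$$

Each is a multiplicative convolution of $p$ distribution functions that vanish near zero and are asymptotic to $(c_is)^{1/\alpha}/\pi$. By induction on $p$ (see also [7]), both are asymptotic to

$$
V(s)=\frac{(cs)^{1/\alpha}(\log s^{1/\alpha})^{p-1}}{\pi^p(p-1)!}.
$$

Integrating their values at $s=ur$ against $(1+r)^{-2}dr$ gives $u\operatorname{tr}K^u$ and $D(u)$, respectively. Dominated convergence applies, and $\int_0^\infty r^{1/\alpha}(1+r)^{-2}dr=\kappa$. Finally, $\lambda_n\sim1/(\kappa^\alpha u_n)$ is regularly varying with index $-\alpha$. Its tail sum is therefore asymptotic to $n\lambda_n/(\alpha-1)$.

(b) Compare $\|f\|_K^2+u\int f^2$ on $\mathcal X$ and on $\mathbb R^p$. Restriction decreases this quantity, which gives the lower bound. Each one-dimensional space is $H^{\alpha/2}[0,1]$, with an equivalent norm. It has an extension operator bounded in both $L^2$ and $H^{\alpha/2}$. The tensor product of these operators gives the upper bound.

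(c) Let $D_*$ be the analogue of $D$ for the other $p-1$ inputs, and let $S_i$ be the $i$-th factor of $S$. The marginal density is $D_*(u_nS_i(\omega_i))/(2\pi n)$. We have $D_*(z)\le z$, and with the proof of (a) this gives

$$
D_*(z)\le Cz^{1/\alpha}\log^{p-2}(2+z).
$$

The density bound follows from $u_n^{1/\alpha}\asymp n/\log^{p-1}n$. It shows that $n/\log n<|\omega_i|\le n$ has probability $o(1)$. From $D_*(z)\le z$ we also get $P_n(|\omega_i|>n)\le Cu_nn^{-\alpha}\to0$. ∎

**Lemma 2.** *Fix $W,\eta>0$. There is a family of $e^{o(n)}$ functions $\tilde w:\mathcal X\to[0,W]$ such that every measurable $w:\mathcal X\to[0,W]$ satisfies $\|T^{1/2}(w-\tilde w)T^{1/2}\|_1\le\eta n$ for some member $\tilde w$.*

*Proof.* The Riesz potential of order $1/4$ maps $L^2(\mathbb R)$ boundedly to $L^4(\mathbb R)$. By Minkowski's inequality, its $p$-fold tensor product maps $L^2(\mathbb R^p)$ boundedly to $L^4(\mathbb R^p)$. Therefore

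$$
\|T(\cdot,0)\|_{L^4(\mathbb R^p)}^2\le C\int\prod_i|\omega_i|^{1/2}\,q^2\,d\omega\le Cu_n^{1/(2\alpha)}n .
$$

The last step uses $\prod_i|\omega_i|\le(c/S)^{1/\alpha}$ and $q\le(u_nS)^{1/(2\alpha)}$.

Let $H$ be the positive operator with kernel $T(x,y)^2/n$. Its row integrals are at most one, so $\|H\|\le1$. The last display gives $\operatorname{tr}H^2\le Cu_n^{1/\alpha}=o(n)$. For fixed $\delta>0$, the eigenvectors of $H$ with eigenvalue above $\delta^2$ thus span a space of dimension $m=o(n)$.

Choose a maximal family of functions with values in $[0,W]$ whose projections on this space are $\delta$-separated. It has at most $(1+2W/\delta)^m$ members. For each $w$, some member $\tilde w$ makes $z=w-\tilde w$ satisfy

$$
\|T^{1/2}zT^{1/2}\|_2^2=n\langle z,Hz\rangle\le n(1+W^2)\delta^2 .
$$

For an integer $\Lambda$, let $\Pi$ project on the leading $\Lambda n$ eigenvectors of $T$. By $T\le u_nK$ and Lemma 1(a), $\operatorname{tr}((I-\Pi)T)\le Cn\Lambda^{1-\alpha}$ for large $n$. Splitting with $\Pi$ and using Cauchy–Schwarz gives

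$$
\|T^{1/2}zT^{1/2}\|_1\le n\delta\sqrt{\Lambda(1+W^2)}+CnW\Lambda^{(1-\alpha)/2}.
$$

Take $\Lambda$ large and then $\delta$ small. ∎

**Lemma 3.** *Fix $\varepsilon\in(0,1]$, $b>1$ and $W>0$. Let $\varphi(w)=n^{-1}\log\det(I+\sqrt w\,T_\varepsilon\sqrt w)$. Uniformly over $0\le w\le W$,*

$$
\varphi(bw)\ge b^{1/\alpha}\varphi(w)-o(1).
$$

*Proof.* Since $\varphi$ is monotone and bounded on the class considered, we may assume that $\beta=b^{1/\alpha}=k/l$ is rational. Extend $w$ by zero. For an integrable $a\ge0$, let $G(a)$ be the positive operator on $L^2(\mathbb R^p)$ with kernel

$$
(2\pi)^{-p}\sqrt{a(\omega)}\;\hat w(\omega-\omega')\sqrt{a(\omega')} ,
$$

and put $F(a)=\log\det(I+G(a))$. The nonzero eigenvalues of $G(a)$ are those of $\sqrt w\,Q_a\sqrt w$, where $Q_a$ has spectral density $a$. Hence $F$ is increasing, $|F(a)-F(a')|\le W\int|a-a'|$, and $n\varphi(bw)=F(bq_\varepsilon)$.

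Fix $r\in(1,2)$ and consider the intervals $I=\pm[r^j,r^{j+1})$, $j\ge0$. For $\omega_1\in I$, define $a$ by evaluating $q_\varepsilon$ with $\omega_1$ moved to the outer endpoint of $I$. Put $a=0$ for $|\omega_1|<1$. Then $a\le q_\varepsilon$, and Lemma 1(c) gives

$$
\int(q_\varepsilon-a)\le C(r-1)n+o(n).
$$

The dilation $a^\beta(\omega)=a(\omega_1/\beta,\omega_2,\dots,\omega_p)$ satisfies $a^\beta\le bq_\varepsilon$, because $S_1(\omega_1/\beta)\le bS_1(\omega_1)$.

Cut every $I$ into $l$ equal pieces, and every $\beta I$ into $k$ equal pieces. Let $G_0(a)$ and $G_0(a^\beta)$ be the block-diagonal parts of $G(a)$ and $G(a^\beta)$ for the respective slabs in $\omega_1$. Write $F_0=\log\det(I+G_0)$. All pieces of $I$ and $\beta I$ have length $|I|/l$. On them the symbols agree and do not depend on $\omega_1$. The corresponding blocks are unitarily equivalent by translation, so

$$
F_0(a^\beta)=\beta F_0(a).
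$$

Along the segment from $G_0$ to $G$, the log-determinant has derivative zero at $G_0$. Its second derivative lies in $[-\|G-G_0\|_2^2,0]$. Thus

$$
0\le F_0-F\le\tfrac12\|G-G_0\|_2^2 .
$$

For the symbol $a^\beta$ we have

$$
\|G-G_0\|_2^2\le C\int|\hat w(\xi)|^2\int_{\Omega_\xi}q(\omega)q(\omega+\xi)\,d\omega\,d\xi ,
$$

where $\Omega_\xi$ is the set on which $\omega_1$ and $\omega_1+\xi_1$ lie in different pieces. By symmetry, at the cost of a factor two, assume $|\omega_1|\ge|\omega_1+\xi_1|$. Then $|\omega_1|\ge|\xi_1|/2$, and $\omega_1$ is within $|\xi_1|$ of a cut point.

Each dyadic interval contains a bounded number of cut points. In the shell $|\omega_1|\asymp2^j|\xi_1|$, these $\omega_1$ therefore have measure $O(2^{-j})$ under $d\omega_1/|\omega_1|$. By Lemma 1(c) and $q\le1$, the inner integral is $O(n/\log n)$, uniformly in $\xi$. Plancherel's identity gives $\|G-G_0\|_2^2=o(n)$. Consequently

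$$
F(bq_\varepsilon)\ge F(a^\beta)\ge\beta F_0(a)-o(n)\ge\beta F(q_\varepsilon)-C(r-1)n-o(n).
$$

The last constant $C$ does not depend on $r$. Let $r\downarrow1$. ∎

The next lemma is the central step. It follows the characteristics of a Hamilton–Jacobi equation, in the spirit of [13]. The use of a small covering number to justify a mean-field formula is in the spirit of [3].

Fix $B,M\ge1$ and $\tau>0$. Let $Q\le BT$ be a deterministic continuous kernel, and write $Q_x=Q(\cdot,x)$. Suppose that every $x_k$, $k\le n$, has a conditional density $\rho_k\le M$, and let $\rho=n^{-1}\sum_k\rho_k$. On the Hilbert space of $Q$ define

$$
L(w)=\int w(x)\,Q_x\otimes Q_x\,dx,\qquad Z_k(w)=I+L(w)+\frac1{\tau n}\sum_{i\le k}Q_{x_i}\otimes Q_{x_i}.
$$

For $w\ge0$ put

$$
\Psi_k(w)=k\log\tau+\log\det Z_k(w),\qquad s_k(x;w)=\tau+\frac{\langle Q_x,Z_k(w)^{-1}Q_x\rangle}n .
$$

Let $\varphi=\Psi_0/n$, which agrees with Lemma 3 when $Q=T_\varepsilon$. Note that $\tau\le s_k\le\tau+B$, $\|L(w)\|\le B\|w\|_\infty$ and $\operatorname{tr}L(1)\le Bn$.

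The rank-one determinant formula gives

$$
\Psi_k(w)-\Psi_{k-1}(w)=\log s_{k-1}(x_k;w).\tag{2}
$$

For $v\ge0$, the inequality $0\le z-\log(1+z)\le z^2/2$ gives

$$
0\le n\int v\,(s_k(\cdot\,;w)-\tau)-\bigl[\Psi_k(w+v)-\Psi_k(w)\bigr]\le\tfrac12nB^2\|v\|_\infty^2 .\tag{3}
$$

Let $\mathcal V=\int(s_n(x;0)-\tau)\,dx$. Thus $n\mathcal V$ is the integrated error under $Q$ with nugget $\tau n$. By (3), for constants $t\ge0$,

$$
t\mathcal V-\tfrac12B^2t^2\le\frac{\Psi_n(t)-\Psi_n(0)}n\le t\mathcal V .\tag{4}
$$

**Lemma 4.** *For $t\in[0,1]$ and $h:\mathcal X\to(0,1/\tau]$, let*

$$
J_t(h)=\varphi(t+\rho h)+\int\rho\,(\tau h-\log h-1).
$$

*With probability tending to one, for each $t$ there is a function $h_t$ with values in $[1/(\tau+B),1/\tau]$ such that*

$$
J_t(h_t)-o(1)\le\Psi_n(t)/n\le J_t(h)+o(1)\quad\text{for all }h .
$$

*The error terms are uniform in $t$ and $h$.*

*Proof.* Let $W=1+M/\tau$ and

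$$
\Delta_k(w)=\log s_{k-1}(x_k;w)-\int\rho_k\log s_{k-1}(\cdot\,;w).
$$

We first show that, in probability,

$$
\sup_{0\le w\le W}\ \max_{k\le n}\ \Bigl|\sum_{i\le k}\Delta_i(w)\Bigr|=o(n).\tag{5}
$$

For fixed $w$, the $\Delta_k(w)$ are bounded martingale differences. By Azuma's inequality, a deviation of any fixed multiple of $n$ has exponentially small probability. A union bound therefore proves (5) on the family from Lemma 2.

For general $w$, take its approximant $\tilde w$. Since $Q\le BT$,

$$
d:=\|L(w-\tilde w)\|_1\le B\|T^{1/2}(w-\tilde w)T^{1/2}\|_1\le B\eta n .
$$

By (2), the first terms of the $\Delta_i(w)$ sum to $\Psi_k(w)-\Psi_0(w)$. This changes by at most $2d$ when $w$ is replaced by $\tilde w$. The resolvent identity gives $\|Z_k(w)^{-1}-Z_k(\tilde w)^{-1}\|_1\le d$. Pairing with $L(g)$, $|g|\le1$, shows that

$$
\int|s_k(\cdot\,;w)-s_k(\cdot\,;\tilde w)|\le Bd/n .
$$

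The sum of the second terms thus changes by at most $MBd/\tau$. As $\eta$ is arbitrary, (5) follows.

Next, $Z_k(w)\le(1+B\|w-w'\|_\infty)Z_k(w')$, so $|\Delta_k(w)-\Delta_k(w')|\le2B\|w-w'\|_\infty$. Consider any path $0\le w_k\le W$ with $\|w_k-w_{k-1}\|_\infty\le M/(\tau n)$. Freezing it on $m$ consecutive blocks and applying (5) gives

$$
\Bigl|\sum_k\Delta_k(w_k)\Bigr|\le2m\cdot o(n)+\frac{2BMn}{\tau m}.
$$

Hence this sum is $o(n)$ simultaneously for all such paths. In particular, the path may depend on the whole design.

Take any functions $0<h_k\le1/\tau$, and put $w_k=t+n^{-1}\sum_{i>k}\rho_ih_i$ and $\sigma_k=s_{k-1}(\cdot\,;w_k)$. By (2) and (3),

$$
\Psi_k(w_k)-\Psi_{k-1}(w_{k-1})=\log\sigma_k(x_k)-\int\rho_kh_k(\sigma_k-\tau)+O(1/n).
$$

Summing over $k$ yields

$$
\frac{\Psi_n(t)}n=\varphi(w_0)+\frac1n\sum_k\int\rho_k\bigl(\log\sigma_k-h_k\sigma_k+\tau h_k\bigr)+o(1).
$$

Now $\log\sigma-h\sigma\le-\log h-1$, with equality at $h=1/\sigma$. Taking every $h_k=h$ proves the upper bound.

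For the lower bound, set $h_k=1/\sigma_k$ successively for $k=n,\dots,1$. This is possible because $w_k$ involves only the $h_i$ with $i>k$. Put $h_t=\sum_k\rho_kh_k/(n\rho)$, with $h_t=1/\tau$ where $\rho=0$. Then $w_0=t+\rho h_t$, and convexity of $-\log$ completes the proof. ∎

*Proof.* [Theorem 2] Fix $\varepsilon\in(0,1]$ and take $Q=T_\varepsilon$, $B=1/\varepsilon$. Given $\delta$, replace the exceptional points in the definition of diffuseness by independent uniform points, and call the result $A'$. Conditioning on one more point lowers the trace by at most $\|Q\|\le B$. Hence

$$
u_n\mathcal E(A_n)\ge\operatorname{tr}Q[A_n]\ge\operatorname{tr}Q[A']-\delta Bn .\tag{6}
$$

*Step 1: the error with a nugget.* Apply Lemma 4 to $A'$. Fix $t\in(0,1)$ and $b>1$, and put $w=\rho h_t$. By (4),

$$
t\mathcal V\ge J_t(h_t)-J_0(h_t)-o(1)=\varphi(t+w)-\varphi(w)-o(1).\tag{7}
$$

Lemma 4 also gives $J_t(h_t)\le J_t(h_t/b)+o(1)$. With (3) and Lemma 3, this implies

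$$
\varphi(w)\le\varphi(t+w)\le\varphi(t+w/b)+\log b+o(1)\le b^{-1/\alpha}\varphi(w)+tB+\log b+o(1).\tag{8}
$$

Concavity of $\varphi$ and Lemma 3 give

$$
\varphi(t+w)\ge t\varphi(1)+(1-t)\,\varphi\Bigl(\frac w{1-t}\Bigr)\ge t\varphi(1)+(1-t)^{1-1/\alpha}\varphi(w)-o(1).\tag{9}
$$

Combining (7)–(9), we obtain

$$
\mathcal V\ge\varphi(1)-\frac{1-(1-t)^{1-1/\alpha}}t\cdot\frac{tB+\log b}{1-b^{-1/\alpha}}-o(1).
$$

The subtracted product tends to $\alpha-1$ as $t\downarrow0$ and then $b\downarrow1$. Moreover, $n\varphi(1)=\int_0^1\operatorname{tr}Q^s\,ds$, and $Q^s\ge T_{\varepsilon+s}$ by restriction of norms. Lemma 1(a) and Fatou's lemma now show that, with probability tending to one,

$$
\mathcal V\ge\alpha\bigl((1+\varepsilon)^{1/\alpha}-\varepsilon^{1/\alpha}\bigr)-(\alpha-1)-o(1)\ge1-\alpha\varepsilon^{1/\alpha}-o(1).\tag{10}
$$

This holds for every fixed $\tau$ and $M$.

*Step 2: removing the nugget.* Let $\mu_j$ be the eigenvalues of the matrix $(Q(x_i,x_k)/n)_{i,k}$ on $A'$. Let $P$ project on the span of the $Q_{x_i}$. The operator $Z_n(0)^{-1}-(I-P)$ is positive, with trace at most $\sum_j\tau/(\tau+\mu_j)$. Pairing it with $L(1)$ gives

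$$
0\le n\mathcal V-\operatorname{tr}Q[A']\le B\sum_j\frac\tau{\tau+\mu_j}.\tag{11}
$$

For $\Lambda\ge1$ we have $Q\ge T_\Lambda$. The matrix $(T_\Lambda(x_i,x_k)/n)_{i,k}$ has constant diagonal $\gamma$, where $\gamma\to\Lambda^{1/\alpha-1}$. Since $\int T_\Lambda(x,y)^2dy\le\gamma n/\Lambda$, the expected sum of its squared off-diagonal entries is at most $M\gamma n/\Lambda$. The expected number of its eigenvalues below $\gamma/2$ is therefore at most $4Mn/(\Lambda\gamma)$. It follows that

$$
\frac1n\,\mathbb E\sum_j\frac\tau{\tau+\mu_j}\le4M\Lambda^{-1/\alpha}+2\tau\Lambda^{1-1/\alpha}+o(1).
$$

Choose $\varepsilon$ small, and then $\delta$ small, which fixes $M$. Then choose $\Lambda$ large and $\tau$ small. Markov's inequality, together with (6), (10) and (11), proves the theorem. ∎

For the upper bound, part of the design is used to remove the largest components of the field. This is the multilevel Monte Carlo idea of [6, 9], adapted here to the dependent points of an LHD.

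**Lemma 5.** *Let $A_k$ consist of the first $k$ points of a random LHD, or of an independent uniform sample, of size $N$. Fix $\delta\in(0,1/2]$. For large $N$, $k\le(1-\delta)N$, $1\le m\le N-k$ and $0<v\le u_N$,*

$$
\mathbb E\,\mathcal E(A_{k+m})\le\Bigl(1+\frac{C_\delta v}{u_N}\Bigr)\mathbb E\operatorname{tr}K[A_k]^v+\frac{C_\delta D(v)}m\,\mathbb E\,\mathcal E(A_k)+N^{-\alpha}.\tag{12}
$$

*Moreover, $\mathbb E\,\mathcal E(A_k)\le Ce_k$ for all $1\le k\le N$.*

*Proof.* Given $A_k$, each later point has the same density $\varrho\le\delta^{-p}$. We claim that, outside an event of probability $N^{-\alpha}$,

$$
\int f^2\le C_0\Bigl(\int\varrho f^2+\|f\|_K^2/u_N\Bigr)\quad\text{for all }f ,\tag{13}
$$

where $C_0$ depends on $\delta$. This is trivial for independent points. For an LHD, $\varrho=\prod_i\varrho_i$, where $\varrho_i$ is uniform on the unused strata of axis $i$.

Partition each axis into intervals made of whole strata, with lengths in $[\zeta,2\zeta]$, where $\zeta=C_1\log N/N$. For large $C_1$, Hoeffding's inequality for sampling without replacement shows that at least a fraction $\delta/2$ of every interval is unused, with the required probability. Average $f(x)^2\le2f(y)^2+2(f(x)-f(y))^2$ over $x$ in an interval and $y$ in its unused part. Summing over intervals gives

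$$
\int_0^1f^2\le\frac4\delta\Bigl(\int\varrho_if^2+2\zeta|f|_{H^{1/2}}^2\Bigr).
$$

By interpolation, $\zeta|f|_{H^{1/2}}^2\le\eta\int f^2+C_\eta\zeta^\alpha\|f\|_{H^{\alpha/2}}^2$ for every $\eta>0$. Hence

$$
\int_0^1 f^2\le C\Bigl(\int\varrho_if^2+\zeta^\alpha\|f\|_{K_i}^2\Bigr),
$$

where $K_i$ is the $i$-th factor of $K$. Take the tensor product of these inequalities between quadratic forms, and bound the mixed terms using $\int\varrho_if^2\le\|f\|_{K_i}^2/\delta$. Since $p\ge2$, we have $\zeta^\alpha\le C/u_N$. This proves (13).

Work on this event. Put $R=K[A_k]$, $v'=C_0v$ and $R'=R^{v'\varrho}$. By (13),

$$
R'\le(1+C_0v/u_N)R^v .
$$

Using $R^v\le K^v$, $\|K^v\|\le1/v$ and Lemma 1(b), we get

$$
\int R'(x,y)^2dx\le\|R'\|\,R'(y,y)\le CD(v)/v^2 .
$$

Let $r$ be the kriging residual after $A_k$, which has covariance $R$. From the next points $y_1,\dots,y_m$, estimate it by

$$
\hat r=\frac{v'}m\sum_{j=1}^mR'(\cdot,y_j)\,r(y_j).
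$$

The mean of $\hat r$ over these points is $v'R'\varrho r$. On the Hilbert space of $R$, put $Z=I+v'\int\varrho(y)R_y\otimes R_y\,dy$. The covariance of $r-v'R'\varrho r$ is represented by $Z^{-2}$, and $R'$ is represented by $Z^{-1}$. So the expected integrated squared bias is at most $\operatorname{tr}R'$.

For an LHD, the conditional expectation operator from one later point to another is a tensor product. Each factor is self-adjoint, with eigenvalue $1$ on constants and remaining eigenvalues $-1/(N-k-1)$ and $0$; compare [15]. For $j\ne j'$ and any square-integrable $g$, this gives

$$
\operatorname{Cov}(g(y_j),g(y_{j'}))\le\frac{\operatorname{Var}g(y_j)}{(N-k-1)^2}.
$$

For both kinds of design, the expected integrated variance of $\hat r$ is thus at most

$$
\frac{2v'^2}m\iint\varrho(y)R(y,y)R'(x,y)^2\,dx\,dy\le\frac{C_\delta D(v)}m\operatorname{tr}R .
$$

Kriging is at least as accurate as this estimator, and $\mathcal E\le1$ on the exceptional event. This proves (12).

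Now take $\delta=1/2$, $m=k$ and $v=u_{ak}$, with $a\in(0,1)$. By Lemma 1(b),

$$
\mathbb E\,\mathcal E(A_{2k})\le Ce_{ak}+Ca\,\mathbb E\,\mathcal E(A_k)+N^{-\alpha}.
$$

By (1), the ratios $e_k/e_{2k}$, $e_{ak}/e_{2k}$ and $N^{-\alpha}/e_{2k}$ are bounded for $1\le k\le N/2$. For small fixed $a$, the numbers $z_k=\mathbb E\,\mathcal E(A_k)/e_k$ therefore satisfy $z_{2k}\le C+z_k/2$. They are bounded along powers of two, and monotonicity of $\mathcal E$ handles the other $k$. ∎

*Proof.* [Theorem 1] Let the design have size $N$. Fix $\delta\in(0,1/2]$, put $n=\lfloor(1-\delta)N\rfloor$, and let $A_n$ consist of its first $n$ points. Fix $\varepsilon\in(0,1]$ and take $Q=u_nK^{\varepsilon u_n}$. By Lemma 1(b), $Q\le BT$ for a fixed $B$.

For each constant $s>0$, Lemma 1 gives

$$
Q^s(x,x)/n\longrightarrow g(s):=(\varepsilon+s)^{1/\alpha-1}\quad\text{in }L^1(\mathcal X).\tag{14}
$$

Indeed, both its integral and a constant lower bound for it converge to $g(s)$.

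*Step 1: independent points.* Here $\rho=1$. Let $h_*\in(0,1/\tau)$ be the constant solving $h_*(\tau+g(h_*))=1$. Then $1\le\tau h_*+h_*^{1/\alpha}$. This implies $h_*\ge(1+\tau)^{-\alpha}$, and so $g(h_*)\le(1+\tau)^{\alpha-1}$.

The Fredholm expansion of $\det(I+\sqrt h\,Q\sqrt h)$ has nonnegative coefficients. By Hölder's inequality, $J_0$ is therefore convex in $\log h$. Its tangent at $h_*$, together with (14), gives

$$
J_0(h_0)-J_0(h_*)\ge\int\Bigl(\frac{h_*Q^{h_*}(x,x)}n+\tau h_*-1\Bigr)\log\frac{h_0(x)}{h_*}\,dx\ge-o(1).
$$

By Lemma 4, (3) and (14), with probability tending to one,

$$
\frac{\Psi_n(t)-\Psi_n(0)}n\le\varphi(t+h_*)-\varphi(h_*)+o(1)\le t(1+\tau)^{\alpha-1}+o(1).\tag{15}
$$

*Step 2: Latin hypercubes.* We couple the LHD with $N$ independent uniform points. On each axis, form consecutive groups of between $l$ and $2l$ strata, where $l=\lfloor\sqrt{\log N}\rfloor$. Assign the points falling in a group to distinct strata of that group at random, until the points or the strata are exhausted. Assign the remaining points to the remaining strata at random, and draw fresh uniform positions within all strata.

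By exchangeability, and independence between axes, the result is a random LHD. A group of size $j$ has expected overflow at most $\sqrt j$. Hence a point moves by more than $2l/N$ in some coordinate with probability at most $p/\sqrt l$.

For $\|x-x'\|_\infty\le2l/N$, Lemma 1(c) gives

$$
\|Q_x-Q_{x'}\|_Q^2\le2Bn\int\bigl(1-\cos(\omega\cdot(x-x'))\bigr)\,dP_n(\omega)=o(n).
$$

Also $\|Q_x\|_Q^2\le Bn$ for all $x$. The two versions of $Z_n(t)$ thus differ by $o(n)$ in expected trace norm, and the two versions of $\Psi_n(t)$ differ by $o(n)$ in mean. So the inequality between the outer terms of (15) also holds for the LHD.

*Step 3: conclusion.* For either design, (4) and (15) give $\mathcal V\le(1+\tau)^{\alpha-1}+B^2t/2+o(1)$ in probability. We also have $\operatorname{tr}Q[A_n]\le n\mathcal V\le Bn$. Since $t$ and $\tau$ are arbitrary,

$$
\mathbb E\operatorname{tr}K[A_n]^{\varepsilon u_n}\le(1+o(1))\,e_n .
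$$

Apply Lemma 5 with $k=n$, $m=N-n$ and $v=\varepsilon u_n$. As $D(v)\sim\varepsilon^{1/\alpha}n$,

$$
\limsup_{N\to\infty}\frac{\mathbb E\,\mathcal E(A_N)}{e_N}\le(1-\delta)^{-2\nu}\Bigl(1+C_\delta\varepsilon+\frac{C_\delta\varepsilon^{1/\alpha}}\delta\Bigr).
$$

Letting $\varepsilon\downarrow0$ and then $\delta\downarrow0$ bounds the limit superior by one. Both designs are diffuse, so Theorem 2 gives $\mathbb E(1-\mathcal E(A_N)/e_N)_+\to0$. Together these facts prove convergence in mean. ∎

*Proof.* [Theorem 3] (i) The operator $K-K[A]$ has rank at most $n$. Hence $\mathcal E(A)\ge\sum_{j>n}\lambda_j$, and Lemma 1(a) applies.

(ii) Here $\alpha=6$. Consider one input and the infinite lattice $2^{-j}\mathbb Z$. The kriging variance, averaged over a period, is given by the aliasing formula (see [20, Ch. 3])

$$
\frac1{2\pi}\int_{-\pi2^j}^{\pi2^j}\left(\sum_kS_i(\omega+2\pi2^jk)-\frac{\sum_kS_i(\omega+2\pi2^jk)^2}{\sum_kS_i(\omega+2\pi2^jk)}\right)d\omega .
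$$

The integrand is at most $2\sum_{k\ne0}S_i(\omega+2\pi2^jk)$. By dominated convergence, the expression is asymptotic to $c_i\pi^{-6}\gamma\,2^{-5j}$, where

$$
\gamma=\int_0^1\Bigl(\Sigma-\frac{\sum_ka_k^2}\Sigma\Bigr)dx,\qquad a_k=|x+2k|^{-6},\qquad\Sigma=\sum_{k\in\mathbb Z}a_k .
$$

This integrand is at most $2(\Sigma-a_0)-2a_{-1}^2/\Sigma$, and $\int_0^1(\Sigma-a_0)=1/5$. On $[0.95,1]$ we have $a_{-1}>0.746$ and $\Sigma<2.4$. Hence $\gamma<0.377$.

The same asymptotic formula holds for the finite grid $X_j$. Indeed, $(Y,Y',Y'')$ is Markov, so the lattice points outside $[0,1]$ lower $K_i[X_j]$ by an operator of rank at most six. Poincaré's inequality for $H^3$ functions vanishing on $X_j$ gives $\|K_i[X_j]\|=O(2^{-6j})$.

Let $d_j^{(i)}$ be the reduction in integrated variance from $X_{j-1}$ to $X_j$, with $X_{-1}=\emptyset$. Then $d_j^{(i)}\sim31c_i\pi^{-6}\gamma\,2^{-5j}$. The increments of the nested interpolation spaces are orthogonal, and so are their tensor products. Therefore

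$$
\mathcal E(G_L)=\sum_{j+k>L}d_j^{(1)}d_k^{(2)}\sim31c\,\pi^{-12}\gamma^2L\,2^{-5L},\qquad|G_L|\sim L\,2^{L-1}.
$$

Comparison with (1) gives

$$
\frac{\mathcal E(G_L)}{e_{|G_L|}}\longrightarrow\frac{31}{32}\Bigl(\frac3{\pi\log2}\Bigr)^6\gamma^2<6.63\times0.377^2<0.95 .\qquad∎
$$
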